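# On the Minimax Regret of Test-Time Adaptation: An Error Repayment Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) evaluate test-time adaptation (TTA) by its task risk in excess of a proxy-optimal competitor. When the proxy is misaligned, this excess can be negative, so a learner might repay the cost of lagging behind a shift by overshooting afterwards. We ask whether this is possible without ever observing the task loss. We answer by determining the minimax expected dynamic regret over $T$ steps with Wasserstein variation $V$. For proxies that are only smooth and strongly convex, repayment cannot improve the worst-case rate, which is $\Theta(T^{2/3}V^{1/3})$. If the proxy also has a Lipschitz Hessian, the rate drops to $\Theta(T^{3/7}V^{4/7})$. If, in addition, the task gradient is Lipschitz in the data, the rate is $\tilde\Theta(T^{1/3}V^{2/3})$, as with full feedback. We obtain all intermediate exponents, with dimension-free upper bounds on $\phi$-mixing streams. Even for a quadratic proxy and $V=1$, algorithms that never overshoot suffer regret $\Omega(\sqrt T)$, and the conversion from TTA learnability to regret cannot certify a rate below $T^{2/3}$.

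## 1. Introduction

A TTA algorithm is updated through an unlabeled proxy loss but judged by a task loss. Zhou et al. (2026) formalize this by comparing it with the proxy minimizer $\theta_t^\star$. They bound the time needed to recover from a shift, deduce a bound on how often the excess risk exceeds $\epsilon$, and convert that into dynamic regret. Their recovery guarantee needs $\epsilon$ to exceed a multiple of the misalignment $\zeta$. For fixed $\zeta>0$, this route gives linear regret.

The conversion, their Theorem 4.6, assumes that the excess risk is nonnegative. However, $\theta_t^\star$ need not minimize the task risk. If the task gradient $g_t$ at $\theta_t^\star$ is nonzero, the excess risk of a nearby $\theta$ is approximately $\langle g_t,\theta-\theta_t^\star\rangle$, which takes both signs. The learner never sees $g_t$. Still, errors in opposite directions cancel whatever $g_t$ is, provided it has changed little in between. This raises our question:

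> *How much of its excess risk can a TTA algorithm repay without labels?*

The answer depends on two Hölder exponents: $\nu$, of the proxy Hessian in the parameter, and $\beta$, of the task gradient in the data. Up to logarithms, the minimax regret is

$$T\,(V/T)^{\min\left\{\frac{1+\nu}{3},\ \frac{2}{4-\beta}\right\}}.$$

Our contributions are as follows.

1. We prove two problem-level lower bounds, one for each exponent. They hold for every fixed $\zeta>0$ and every algorithm that sees only unlabeled data.
2. We give an algorithm-level upper bound based on a multiscale filter that follows each delayed correction with an equal overshoot. It matches the lower bounds up to constants in the two main cases, and up to logarithms in all cases.
3. We show that neither the learnability-to-regret conversion nor non-overshooting algorithms can reach these rates for smooth proxies.

## 2. Problem Formulation

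### 2.1 Losses and Test Stream

Parameters lie in a Euclidean ball $\mathcal N$ of radius $r$ centered at the pre-trained parameter, which we take to be $0$. Let $\Pi$ denote projection onto $\mathcal N$. The sample $(x_t,y_t)$ has law $\mathcal P_t$, and data are compared in the metric $\|x-x'\|+\mathbb 1\{y\ne y'\}$. We use one sample per step. The upper bounds extend to batches by keeping one sample from each.

Let $\psi_t$ and $\ell_t$ be the expectations under $\mathcal P_t$ of the proxy loss $\psi(\theta;x)$ and the task loss $\ell(\theta;x,y)$. Put

$$\theta_t^\star=\arg\min_{\mathcal N}\psi_t,\qquad \mathcal E_t(\theta)=\ell_t(\theta)-\ell_t(\theta_t^\star),\qquad g_t=\nabla\ell_t(\theta_t^\star).$$

**Assumption 2.1 (TTA model).** The following hold on $\mathcal N$.

- (a) $\langle\nabla\psi_t,\nabla\ell_t\rangle\ge\alpha\|\nabla\ell_t\|^2-\zeta$.
- (b) For each data point, $\psi$ is $\mu$-strongly convex, and both losses are $L$-smooth with gradient norms at most $G$. Each $\ell_t$ satisfies the Polyak–Łojasiewicz (PL) condition with parameter $\mu$. The functions $\ell,\psi,\nabla\psi$ are $L_x$-Lipschitz in the data.
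- (c) $\sum_{t<T}W_1(\mathcal P_t,\mathcal P_{t+1})\le V$, and the $\phi$-mixing coefficients satisfy $\phi(i)\le\varrho^i$ with $\varrho<1$.
- (d) $\|\theta_t^\star\|\le r/2$.

This is the model of Zhou et al., with their regularity conditions read per sample. Part (d) quantifies their requirement that $\theta_t^\star$ be interior. Their quantization of the stream is not needed.

**Definition 2.2 (Smoothness classes).** For $\nu\in[0,1]$ and $\beta\in[\frac12,1]$, the class $\mathcal C(\nu,\beta)$ consists of the instances of Assumption 2.1 with two further properties.

- If $\nu>0$, then $\|\nabla^2\psi(\theta;x)-\nabla^2\psi(\theta';x)\|\le M\|\theta-\theta'\|^\nu$.
- If $\beta>\frac12$, then $\nabla\ell(\theta;\cdot)$ is $\beta$-Hölder in the data with constant $M$.

Thus $\mathcal C(0,\frac12)$ is Assumption 2.1 with nothing added.

### 2.2 Regret Objective

An algorithm knows $\psi,T,V,\beta$ and the constants above. It chooses $\theta_t\in\mathcal N$ from $x_1,\dots,x_{t-1}$, possibly at random. The law of the stream is fixed in advance. As in Zhou et al.,

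$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E\,\mathcal E_t(\theta_t).$$

Throughout, $1\le V\le T$ and $v=V/T$. The symbols $\lesssim,\gtrsim$ hide factors depending only on the constants of the class, never on $T$, $V$ or the dimensions.

**Lemma 2.3 (The hidden gradient).** In $\mathcal C(\nu,\beta)$, with $W=W_1(\mathcal P_s,\mathcal P_t)$:

- (i) $\|\nabla\psi_s(\theta_t^\star)\|\le L_xW$, $\ \|\theta_s^\star-\theta_t^\star\|\lesssim W$, and $\sup_{\mathcal N}|\mathcal E_s-\mathcal E_t|\lesssim W$.
- (ii) $\|g_s-g_t\|\lesssim W^\beta$.
- (iii) For some constant $C$ and every vector $\vartheta$, $\ \mathcal E_t(\Pi\vartheta)\le\langle g_t,\vartheta-\theta_t^\star\rangle+C\|\vartheta-\theta_t^\star\|^2$.

**Remark 2.4.** Part (ii) with $\beta=\frac12$ requires no extra assumption. The model already prevents the unobserved gradient from changing arbitrarily, and this is what makes repayment possible.

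## 3. Minimax Regret

### 3.1 Problem-Level Lower Bound

For the lower bounds, fix any $\alpha\in(0,1)$, $\zeta>0$ and $\varrho\in[0,1)$. Take $r=1$, $\mu=\frac12$ and $L=G=L_x=M=10$, and set

$$\Gamma=\min\{\tfrac12,\ 2\sqrt{(1-\alpha)\zeta}\}.$$

**Theorem 3.1 (Lower bound).** For every $\nu,\beta,T,V$ there are losses $(\psi,\ell)$ with the following property. For every algorithm, even one that is told $\ell$, some stream of independent samples gives an instance in $\mathcal C(\nu,\beta)$ with

$$\mathrm{Reg}(T)\gtrsim T\left(v^{\frac{2}{4-\beta}}+v^{\frac{1+\nu}{3}}\right).$$

**Remark 3.2 (Two obstacles).** The first term arises already for a one-dimensional quadratic proxy. Keeping the variance at $1/w$ costs $T/w$ and leaves shifts of size $w^{-1/2}$ uncorrected for $w$ steps. Such a shift can coincide with a hidden change of size $w^{-\beta/2}$ in $g_t$ that ends before repayment is possible. The budget allows $V\sqrt w$ such episodes, at total cost $Vw^{1-\beta/2}$. Balancing the two costs gives $Tv^{2/(4-\beta)}$.

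The second term arises from rough curvature. The proxy optimum can carry a persistent offset whose sign cannot be learned.

### 3.2 Algorithm-Level Upper Bound

For $\nu=0$ a sliding window suffices. For $\nu>0$ we use the following algorithm.

**Definition 3.3 (Repayment algorithm).** Split the horizon into $\lfloor V\rfloor$ intervals of nearly equal length and restart on each. On an interval of length $H\ge2$, proceed as follows.

*Rounds.* Let $b=\lceil C_0\log H\rceil$, with $C_0$ large enough that $\varrho^b\le H^{-2}$ and $(1-\mu/L)^b\le H^{-1}$. A round consists of $6b+1$ blocks of $b$ samples, each followed by $b$ unused samples. Its length is $S=2b(6b+1)$, and there are $K=\lfloor H/S\rfloor$ rounds. Play $0$ in leftover steps.

*Pilot.* Let $\tilde x_k$ be the first sample of round $k$. For $n\le k$ a power of two, put

$$Y_{k,n}(\theta)=\frac1n\sum_{j=k-n+1}^k\nabla\psi(\theta;\tilde x_j),\qquad \Lambda_n=C_1\sqrt{\frac{\log H}{n}},$$

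where $C_1$ is a large multiple of $G$. Choose $z_k\in\mathcal N$ to satisfy $\|Y_{k,n}(z_k)\|\le2\Lambda_n$ for the longest possible initial run $n=1,2,4,\dots$.

*Newton observations.* Divide the last $6b$ blocks of round $k$ into three groups of $2b$ blocks. In group $i\in\{0,1,2\}$, let $\hat{\mathsf g}_j,\hat{\mathsf H}_j$ be the average proxy gradient and Hessian at $z_k$ over block $j$. Compute

$$c_0=0,\qquad c_j=c_{j-1}-\frac1L(\hat{\mathsf g}_j+\hat{\mathsf H}_jc_{j-1}),\qquad X_k^i=z_k+\frac1b\sum_{j=b+1}^{2b}c_j.$$

Set $X_k^i=0$ for $k\le0$.

*Repayment filter.* Let $Q$ be the lag operator, $(QX)(k)=X_{k-1}$, and define

$$A_n=\frac1n\sum_{j=1}^nQ^j,\qquad B_n=\frac{3-Q^n}{2}A_n,\qquad D_n=\frac{(1-Q^n)(3+Q^n)}{4}A_n.$$

Let $w$ be the least power of two with $Sw\ge H^{2/(4-\beta)}$, and let $s=S^{-1/2}$. For powers of two $n<w$, put

$$\lambda_n=\frac{s}{\sqrt w}\Big(\frac wn\Big)^{7/8},\qquad \chi_n(k)=\mathbb 1\Big\{\min_{i=1,2}\|D_nX^i(k)\|>\lambda_n\Big\}.$$

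Throughout round $k$, play $\Pi\vartheta_k$, where

$$\vartheta=B_wX^0+\sum_{n<w}(1-Q^n)\big[\chi_n\,D_nX^0\big].\tag{1}$$

The factor $1-Q^n$ is the repayment. It makes the lag errors at scale $n$ sum to zero over time, whichever gates $\chi_n$ fire.

**Theorem 3.4 (Upper bound).**

- (a) On $\mathcal C(0,\frac12)$, minimizing the proxy over the last $\lceil v^{-2/3}\rceil$ samples gives $\mathrm{Reg}(T)\lesssim Tv^{1/3}$.
- (b) On $\mathcal C(\nu,\beta)$ with $\nu>0$, the repayment algorithm gives

$$\mathrm{Reg}(T)\lesssim T\left(v^{\frac{2}{4-\beta}}+v^{\frac{1+\nu}{3}}\log^5\frac2v\right).$$

The logarithm disappears whenever $\frac{1+\nu}3>\frac2{4-\beta}$. In particular, Theorems 3.1 and 3.4 give the following rates for all $1\le V\le T$.

| Proxy Hessian | Task gradient | Minimax regret |
|---|---|---|
| $\nu=0$ | any $\beta$ | $\Theta(T^{2/3}V^{1/3})$ |
| $0<\nu\le5/7$ | $\beta=1/2$ | $\tilde\Theta(T^{(2-\nu)/3}V^{(1+\nu)/3})$ |
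| $5/7<\nu\le1$ | $\beta=1/2$ | $\Theta(T^{3/7}V^{4/7})$ |
| $\nu=1$ | $\beta=1$ | $\tilde\Theta(T^{1/3}V^{2/3})$ |

**Remark 3.5 (The cost of missing labels).** Our hard instances have strongly convex task losses and independent samples. With labels, known algorithms would achieve $\tilde O(T^{1/3}V^{2/3})$ on them (Wang et al., 2026). The polynomial gap in the first three rows is therefore due to the missing labels. In the last row it closes.

**Remark 3.6 (No condition on misalignment).** The upper bounds use neither the alignment inequality nor the PL condition. They hold however large $\zeta$ is.

## 4. From Learnability to Repayment

Consider the problem

$$\theta\in[-1,1],\quad x,y\in\{\pm1\},\quad \psi=\tfrac12(\theta-x)^2,\quad \ell=\psi-\Gamma y\theta,\tag{2}$$

on streams with $|\mathbb Ex_t|\le\frac12$. It belongs to $\mathcal C(1,1)$, so regret $\tilde O(T^{1/3}V^{2/3})$ is attainable.

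Call an algorithm *non-overshooting* if $\mathbb E\theta_t\le\theta_t^\star$ for all $t$ on every independent stream with $0\le\theta_1^\star\le\theta_2^\star\le\cdots$. Sliding averages are non-overshooting. By induction, so is the proxy-gradient baseline of Zhou et al., with any deterministic step sizes in $[0,1]$.

**Theorem 4.1 (Two barriers).** For problem (2):

- (a) Every algorithm has an admissible stream on which $\sum_t\mathbb E\max\{\mathcal E_t(\theta_t),0\}\gtrsim T^{2/3}V^{1/3}$.
- (b) For $V=1$, every non-overshooting algorithm has an admissible stream on which $\mathrm{Reg}(T)\gtrsim\sqrt T$.

**Remark 4.2 (Learnability does not determine regret).** Suppose the excess risk is at most $\bar M$ and exceeds $\epsilon$ on an expected fraction $\rho$ of steps. The conversion of Zhou et al. gives the bound $T(\epsilon+\bar M\rho)$, which also bounds the sum in (a). Hence no improvement in recovery guarantees can bring that conversion below $T^{2/3}V^{1/3}$. At $V=1$, problem (2) has optimal regret $\tilde O(T^{1/3})$, and reaching it requires overshooting.

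## 5. Related Work

### 5.1 Test-Time Adaptation

The closest work is Zhou et al. (2026), whose model and regret we adopt. Their appendix allows for negative excess risk in a Markov inequality, but does not exploit cancellation. Zhang et al. (2024) bound dynamic regret for a representation-alignment method. To our knowledge, the minimax regret against the proxy-optimal competitor has not previously been determined.

### 5.2 Online Learning

The rate $T^{1/3}V^{2/3}$ is known, up to logarithms, for squared-error forecasting (Baby and Wang, 2019) and for observed strongly convex losses (Baby and Wang, 2022; Wang et al., 2026). Wang et al. cancel a linear error term through an unbiased random comparator used in the analysis. Here the learner's own errors must cancel. Khodadadian (2026) studies squared tracking error under correlated noise. Angelopoulos et al. (2025) study making observed gradients sum to nearly zero, whereas our weights $g_t$ are unobserved and drifting.

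### 5.3 Nonparametric Estimation

Combining small squared error with small bias for unknown functionals is in the spirit of Bickel and Ritov (2003) and Newey et al. (2004). Several of our ingredients are established ideas:

- multiscale thresholding (Donoho and Johnstone, 1998), with sample-split gates (Cai and Low, 2011);
- a Lepski-type pilot (see Mazzetto and Upfal, 2023);
- stochastic approximation of a Newton step (Bach and Moulines, 2013);
- blocking of dependent samples (Yu, 1994).

The first lower bound uses a change of measure of the kind found in Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). The second combines the mixture method for nonsmooth functionals (Lepski et al., 1999) with soft covering (Wyner, 1975).

## 6. Conclusion

Without labels, a TTA algorithm can cancel much of its excess risk, by an amount determined by the smoothness of the proxy and of the hidden task gradient. For proxies with Lipschitz Hessians and no further assumption, the optimal regret is $\Theta(T^{3/7}V^{4/7})$.

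**Future work and limitations.** The results concern expected regret on streams fixed in advance. The algorithm knows $V$, uses Hessian-vector products, and is not optimized for computation. We do not track the dependence on $\varrho$ or $\zeta$. The second lower bound uses dimension $O(\log T)$. Adaptation to unknown $V$ and removal of the remaining logarithm are open.

## Appendix A. Proof of Lemma 2.3

**(i)** Kantorovich duality gives $\|\nabla\psi_s-\nabla\psi_t\|\le L_xW$ and $|\ell_s-\ell_t|\le L_xW$ on $\mathcal N$. Since $\nabla\psi_t(\theta_t^\star)=0$, the first claim follows, and strong convexity gives the second. The third follows because the task risks are $G$-Lipschitz in $\theta$.

**(ii)** If $W\ge\min\{1,r^2/4\}$, use $\|g_s\|,\|g_t\|\le G$. Otherwise put $f=\ell_s-\ell_t$.

For $\beta>\frac12$, an optimal coupling and Jensen's inequality give $\|\nabla f\|\le MW^\beta$. For $\beta=\frac12$, move a distance $\sqrt W$ from $\theta_t^\star$ in the direction of $\nabla f(\theta_t^\star)$. This stays in $\mathcal N$. Since $f$ is $2L$-smooth and $|f|\le L_xW$,

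$$\sqrt W\,\|\nabla f(\theta_t^\star)\|\le2L_xW+LW.$$

In both cases, conclude with $\|g_s-g_t\|\le L\|\theta_s^\star-\theta_t^\star\|+\|\nabla f(\theta_t^\star)\|$.

**(iii)** Smoothness and nonexpansiveness of $\Pi$ give

$$\mathcal E_t(\Pi\vartheta)\le\langle g_t,\Pi\vartheta-\theta_t^\star\rangle+\tfrac L2\|\vartheta-\theta_t^\star\|^2.$$

If $\Pi\vartheta\ne\vartheta$, then $\|\vartheta-\theta_t^\star\|\ge r/2$. Hence $\|\Pi\vartheta-\vartheta\|\le\|\vartheta-\theta_t^\star\|\le\frac2r\|\vartheta-\theta_t^\star\|^2$, and the claim follows from $\|g_t\|\le G$. ∎

## Appendix B. Proof of Theorem 3.1

All instances have $\|\nabla\ell_t-\nabla\psi_t\|\le\Gamma$. This implies alignment, since

$$\langle\nabla\psi_t,\nabla\ell_t\rangle\ge\|\nabla\ell_t\|^2-\Gamma\|\nabla\ell_t\|\ge\alpha\|\nabla\ell_t\|^2-\frac{\Gamma^2}{4(1-\alpha)}.$$

Their task losses are $\frac12$-strongly convex, which implies the PL condition. We lower-bound the regret averaged over a prior on admissible independent streams. It suffices to prove the two terms separately.

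### B.1 Rare cells

This construction is valid for every $\beta\in[0,1]$. Set

$$h=\tfrac14v^{\frac1{4-\beta}},\quad q=\tfrac18h^{1-\beta},\quad\gamma=\Gamma h^\beta,\quad n=\Big\lceil\frac1{2h^2}\Big\rceil,\quad J=\Big\lfloor\frac V{4h}\Big\rfloor.$$

Divide time into cells of length $n$, the last possibly shorter. Declare each cell *active* independently with probability $q$, stopping once $J$ cells have been active.

We have $J\ge\max\{1,V/(8h)\}$, and there are at most $2Th^2+1$ cells. Moreover,

$$q(2Th^2+1)\le\frac{V}{256h}+\frac18\le\frac J2.$$

By Markov's inequality, at the start of each cell the cap has not been reached with probability at least $\frac12$.

Next consider at most $n$ independent signs, with mean $u$ under $\mathbb E_0$ and mean $u+h$ under $\mathbb E_1$, where $|u|\le\frac12$. Their likelihood ratio $Z$ satisfies

$$\mathbb E_0Z^2\le\Big(1+\frac{h^2}{1-u^2}\Big)^n\le e,\qquad\text{so}\qquad\mathbb E_1|F|\le\sqrt e\,(\mathbb E_0F^2)^{1/2}\tag{3}$$

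for every statistic $F$. The statistic may also use independent data whose law is the same in both cases.

Finally, $q\gamma=\Gamma h/8$. Therefore, for all $\sigma_0\ge0$,

$$(1-q)\frac{\sigma_0^2}2+q\gamma\Big(\frac h2-\sqrt e\,\sigma_0\Big)\ge\frac{q\gamma h}2-e(q\gamma)^2\ge\frac{\Gamma h^2}{32}.\tag{4}$$

### B.2 The term $Tv^{2/(4-\beta)}$

Let $\theta\in[-1,1]$, $x=(x',x'')\in\{\pm1\}\times\{\pm h\}$ and $y\in\{\pm1\}$. Define

$$\psi=\tfrac12(\theta-x')^2,\qquad\ell=\psi+\gamma\,\frac{yx''}{h}f(\theta),\qquad f(\theta)=\sqrt h\,\sin\frac\theta{\sqrt h}.$$

Since $\beta\ge\frac12$, we have $\gamma|f'|\le\Gamma$ and $\gamma|f''|\le\frac12$. Flipping $x''$ moves the data by $2h$. It changes $\ell$ by at most $2\gamma\sqrt h\le h$, and $\nabla\ell$ by at most $2\gamma\le h^\beta$. Flipping $x'$ or $y$ moves the data by at least $1$ and changes both quantities by at most $2$. Thus the losses meet the conditions of $\mathcal C(\nu,\beta)$ for every $\nu$.

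The two kinds of cell have the following laws.

- In an inactive cell, $x',x'',y$ are independent and uniform.
- In an active cell, $\mathbb Ex'=h$, the coordinate $x''$ is uniform and independent of $x'$, and $y=-x''/h$.

These laws are within $2h$ in $W_1$. Indeed, moving $x'$ costs $h$, and flipping $x''$ where necessary, with $y$ held fixed, costs $h$. The total variation of the path is thus at most $4hJ\le V$.

In an inactive cell, $\mathcal E_t(\theta)=\theta^2/2$. In an active cell, $\theta_t^\star=h$, and $f(h)\ge h/2$ gives

$$\mathcal E_t(\theta)\ge\gamma\big(f(h)-f(\theta)\big)\ge\gamma\big(h/2-|\theta|\big).$$

Fix $t$ and condition on the states of the earlier cells. If the cap has been reached, the expected excess is nonnegative. Otherwise, the two possible laws of the observed inputs differ only in the signs $x'$ of the current cell. Apply (3) and (4) with $\sigma_0^2=\mathbb E_0\theta_t^2$. The expected excess is at least $\Gamma h^2/32$.

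Summing over $t$ gives $\mathrm{Reg}(T)\ge\Gamma Th^2/64\gtrsim Tv^{2/(4-\beta)}$.

### B.3 The term $Tv^{(1+\nu)/3}$

Now let $h=v^{1/3}/40$ and $n=\lceil v^{-2/3}\rceil$. For $a\in\{\pm1\}^d$, consider inputs $x=(ha+\xi)/\sqrt d$. The coordinates of $\xi$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $P_a$ be the law of $n$ independent such inputs.

**Two separated codes with nearly equal mixtures.** Let $p_\pm$ be the density of $n$ independent copies of $\pm h+\xi_1$, and let $\bar p=(p_++p_-)/2$. The square root of the density of $\xi_1$ has derivative with squared $L^2$ norm $\pi^2/4$. Subadditivity of the squared Hellinger distance gives

$$\int\frac{p_\pm^2}{\bar p}-1=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le n\pi^2h^2\le\frac1{64}.$$

Let $\bar P$ be the average of $P_a$ over all $a$. It is a product over coordinates, so $\chi^2(P_a\|\bar P)\le e^{d/64}$.

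Draw two lists $\mathcal A_+,\mathcal A_-$, each of $N=\lceil e^{d/32}\rceil$ independent uniform sign vectors. Let $P_\pm$ be the uniform mixtures of $P_a$ over these lists. By independence,

$$\mathbb E\,\chi^2(P_\pm\|\bar P)\le e^{d/64}/N\le e^{-d/64}.$$

With probability at least $\frac12$, both divergences are at most $4e^{-d/64}$. By Hoeffding's inequality, the probability that two of the $2N$ vectors differ in fewer than $d/4$ coordinates is at most $2N^2e^{-d/8}$, which tends to zero.

For large $d$ we can therefore fix lists with all pairwise Hamming distances at least $d/4$ and

$$\mathrm{TV}(P_+,P_-)\le2e^{-d/128}.$$

**Losses.** Let $\theta=(\theta^0,\theta')\in\mathbb R\times\mathbb R^d$, and let $\mathbf e=(1,0)$. The points $o_a=(0,ha/\sqrt d)$, for $a$ in the lists, are at least $h$ apart.

Let $\Phi(\theta)$ be $\theta^0$ times a smooth radial cutoff that equals one on $\|\theta\|\le\frac14$ and is supported in $\|\theta\|<\frac12$. Its first three derivatives have operator norms at most an absolute constant $C_2\ge2$. Put $\kappa=1/(2C_2)$, write $s(a)=\pm1$ for $a\in\mathcal A_\pm$, and define

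$$\psi(\theta;x)=\tfrac12\|\theta-(0,x)\|^2+\kappa h^{2+\nu}\sum_as(a)\,\Phi\Big(\frac{\theta-o_a}h\Big),\qquad\ell=\psi+\Gamma y\theta^0.$$

The bumps have disjoint supports. Their sum has second derivative at most $h^\nu/2$ and third derivative at most $h^{\nu-1}/2$. Hence $\frac12I\preceq\nabla^2\psi\preceq\frac32I$, and $\nabla^2\psi$ is $\nu$-Hölder with constant $1$. Since $\|x\|\le2$, the remaining bounds and the data-continuity conditions hold with constant $10$, for every $\beta$.

For inputs generated from $a$, the proxy optimum is

$$\theta^\star=o_a-\kappa s(a)h^{1+\nu}\mathbf e.$$

Indeed, this point is within $h/4$ of $o_a$, where the bump is linear, and the proxy gradient vanishes there.

**Streams.** Draw one uniform sign $s$ and set every label equal to $s$. In each cell of length $n$, draw $a$ independently and uniformly from $\mathcal A_s$. The path variation is at most $2hT/n\le V$. Since $\psi_t(\theta)\ge\psi_t(\theta_t^\star)$,

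$$\mathcal E_t(\theta)\ge\Gamma s\theta^0+\Gamma\kappa h^{1+\nu}.$$

The laws of the whole input sequence under $s=\pm1$ are within total variation $2Te^{-d/128}$. Choose $d=O(\log 2T)$ so that this is at most $\kappa h^2/2$. As $|\theta_t^0|\le1$, we get $\mathbb E[s\theta_t^0]\ge-\kappa h^2/2$. Therefore

$$\mathrm{Reg}(T)\ge\tfrac12\Gamma\kappa Th^{1+\nu}\gtrsim Tv^{(1+\nu)/3}.\qquad∎$$

## Appendix C. Proof of Theorem 3.4

For a bounded vector-valued function $F$, $\phi$-mixing gives

$$\|\mathbb E[F(x_{t+i})\mid x_t]-\mathbb EF(x_{t+i})\|\le2\phi(i)\sup\|F\|.$$

Summing covariances shows that the average $\bar F$ over $n$ consecutive steps satisfies

$$\mathbb E\|\bar F-\mathbb E\bar F\|^2\lesssim\frac{\sup\|F\|^2}{n}.\tag{5}$$

### C.1 Part (a)

Let $n=\lceil v^{-2/3}\rceil$, and play $0$ for $t\le n$. For $t>n$, let $\Psi$ be the average proxy loss on the last $n$ samples, and let $\theta_t$ minimize it over $\mathcal N$. Optimality and strong convexity give $\mu\|\theta_t-\theta_t^\star\|\le\|\nabla\Psi(\theta_t^\star)\|$. By (5) and Lemma 2.3(i),

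$$\mathbb E\,\mathcal E_t(\theta_t)\lesssim n^{-1/2}+\sum_{j=t-n}^{t-1}W_1(\mathcal P_j,\mathcal P_{j+1}).$$

Thus $\mathrm{Reg}(T)\lesssim n+Tn^{-1/2}+nV\lesssim Tv^{1/3}$.

### C.2 Reduction to independent blocks

For part (b), consider one interval of length $H$. Let $U$ be one plus the path variation inside it. We will show that its regret is

$$\lesssim U\left(H^{\frac{2-\beta}{4-\beta}}+H^{\frac{2-\nu}3}\log^5(2H)\right).\tag{6}$$

This proves part (b), because $H\le3/v$ and the values of $U$ sum to at most $2V$. If $H=1$ or $S>H$, then $H$ is bounded by a constant and (6) is immediate. Assume otherwise.

Detach the blocks from their past one at a time. Each detachment changes their joint law by at most $\varrho^b$ in total variation. So the joint law is within $H\varrho^b\le1/H$ of the product of the block laws. Since $|\mathcal E_t|\le2rG$, treating the blocks as independent changes the regret by $O(1)$. We do so from now on. Inequality (5) remains valid within each block.

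Let $t_k$ be the first time of round $k$, and write $m_k=\theta^\star_{t_k}$ and $\bar g_k=g_{t_k}$. Let $u_k$ be the path variation from $t_k$ to $t_{k+1}$, or to the end of the interval if $k=K$.

To handle the endpoints, add $1$ to $u_K$, set $u_0=1$, and set all other $u_k$ to zero. Put $m_k=0$ for $k\le0$ and $\bar g_k=0$ for $k\notin[1,K]$. Define $\omega(k,l)=\sum_{k\le j<l}u_j$. By Lemma 2.3 and boundedness, for $k\le l$,

$$\|m_k-m_l\|\lesssim\omega(k,l)\ \ (l\le K),\qquad\|\bar g_k-\bar g_l\|\lesssim\omega(k,l)^\beta.\tag{7}$$

For integers $i,j\ge0$ we also have $\sum_k\omega(k-i,k+j)\le2(i+j)U$.

### C.3 Key lemmas

**Lemma C.1 (Pilot).** $\sum_{k=1}^K\mathbb E\|z_k-m_k\|^{1+\nu}\lesssim UH^{(2-\nu)/3}\log H$.

*Proof.* We have $\mathbb E\|Y_{k,n}(m_k)-\mathbb EY_{k,n}(m_k)\|\le G/\sqrt n$. By the bounded-differences inequality and a union bound, with probability at least $1-1/H$ all these deviations are at most $\Lambda_n$.

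Let $n_k$ be the largest power of two $n\le k$ with $L_x\omega(k-n+1,k)\le\Lambda_n$. The value $n=1$ always qualifies. On the above event, $m_k$ satisfies the pilot constraints for all $n\le n_k$, and hence so does $z_k$. Strong monotonicity of $Y_{k,n_k}$ then gives

$$\mu\|z_k-m_k\|\le4\Lambda_{n_k}.$$

If $n_k=n$, then either $k<2n$ or $L_x\omega(k-2n+1,k)>\Lambda_{2n}$. This happens for $O(n+nU/\Lambda_n)$ values of $k$. Splitting the powers of two at $H^{2/3}$,

$$\sum_k\mathbb E\|z_k-m_k\|^2\lesssim1+\sum_{n\le H^{2/3}}(n\Lambda_n^2+nU\Lambda_n)+H^{1/3}\log H\lesssim UH^{1/3}\log H.$$

Hölder's inequality, with $K\le H$ and $U\ge1$, completes the proof. ∎

**Lemma C.2 (Newton observations).** Condition on all pilot samples. The vectors $X_k^i$ are then independent and satisfy

$$\mathbb E\|X_k^i-\mathbb EX_k^i\|^2\lesssim s^2,\qquad\|\mathbb EX_k^i-m_k\|\le a_k,$$

where $a_k\lesssim\min\{1,\ \|z_k-m_k\|^{1+\nu}+u_k+1/H\}$.

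*Proof.* Independence holds because the groups use distinct blocks. Since $\|I-\hat{\mathsf H}_j/L\|\le1-\mu/L$, we have $\|c_j\|\le G/\mu$. In particular, the bias is bounded.

Write $z=z_k$ and $m=m_k$. Let $\mathsf g_j,\mathsf H_j$ be the means of $\hat{\mathsf g}_j,\hat{\mathsf H}_j$. Block $j$ is independent of $c_{j-1}$, so $d_j=z+\mathbb Ec_j-m$ satisfies

$$d_j=(I-\mathsf H_j/L)\,d_{j-1}-\tfrac1L\big(\mathsf g_j+\mathsf H_j(m-z)\big).$$

Taylor's formula and Lemma 2.3(i) give

$$\|\mathsf g_j+\mathsf H_j(m-z)\|\le M\|z-m\|^{1+\nu}+L_xu_k.$$

For $j>b$, the initial error has contracted by a factor at most $1/H$. This proves the bias bound.

For the variance, put $\xi_j=\hat{\mathsf g}_j-\mathsf g_j+(\hat{\mathsf H}_j-\mathsf H_j)c_{j-1}$. These are martingale differences. Applying (5) given $c_{j-1}$ yields $\mathbb E\|\xi_j\|^2\lesssim1/b$. Moreover,

$$c_j-\mathbb Ec_j=(I-\mathsf H_j/L)(c_{j-1}-\mathbb Ec_{j-1})-\xi_j/L.$$

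Unrolling gives $X_k^i-\mathbb EX_k^i=\frac1b\sum_{j\le2b}M_j\xi_j$, with deterministic matrices of norm at most $1/\mu$. The variance is therefore $O(b^{-2})=O(s^2)$. ∎

**Lemma C.3 (Repayment).** Condition on the pilot samples, and let $\Delta=\sum_{k=1}^Ka_k$. Then

$$\Big|\sum_{k=1}^K\langle\bar g_k,\mathbb E\vartheta_k-m_k\rangle\Big|+\sum_{k=1}^K\mathbb E\|\vartheta_k-m_k\|^2\lesssim\frac{Ks^2}w+U+Uw\Big(\frac s{\sqrt w}\Big)^\beta+\Delta\log^2(2w).$$

*Proof.* **Decomposition.** Since $A_{2n}=\frac12(1+Q^n)A_n$, direct multiplication gives $B_n-B_{2n}=(1-Q^n)D_n$. Telescoping in (1) yields

$$\vartheta-m=(B_1m-m)+B_w(X^0-m)+\sum_{n<w}(1-Q^n)\varepsilon_n,\qquad\varepsilon_n=\chi_nD_nX^0-D_nm.\tag{8}$$

The first term has norm $\lesssim\min\{1,\omega(k-2,k)\}$ at round $k$. It contributes $O(U)$ to both sums.

The filter $B_w$ has $2w$ weights of size $O(1/w)$. The second term therefore contributes $O(\Delta)$ to the linear sum and $O(Ks^2/w+\Delta)$ to the quadratic sum.

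**One gate.** Fix $n$ and $k$. Write

$$\delta=D_nm(k),\quad\lambda=\lambda_n,\quad\pi=\mathbb E\chi_n(k),\quad\bar a=\frac1n\sum_{j=1}^{3n}a_{k-j},\quad\eta=\min\{\|\delta\|,\lambda\}+\bar a,$$

with $a_j=0$ for $j\le0$. The three vectors $D_nX^i(k)$ are independent. Each has mean within $\bar a$ of $\delta$ and variance $O(s^2/n)$. Note that $s^2/(n\lambda^2)=(n/w)^{3/4}\le1$.

We first claim that

$$(1-\pi)\|\delta\|^2\lesssim\eta^2.\tag{9}$$

If $\|\delta\|<2(\lambda+\bar a)$, then $\|\delta\|\le2\eta$. Otherwise, a closed gate requires $D_nX^1(k)$ or $D_nX^2(k)$ to deviate from its mean by at least $\|\delta\|/2$. Chebyshev's inequality then gives $(1-\pi)\|\delta\|^2\lesssim s^2/n\le\lambda^2\le\eta^2$.

We next claim that

$$\pi\,\frac{s^2}n\lesssim\eta^2+\frac{s^2}w\Big(\frac nw\Big)^{1/2}.\tag{10}$$

If $\|\delta\|+\bar a>\lambda/2$, then $s^2/n\le\lambda^2\le4\eta^2$. Otherwise, an open gate requires two independent deviations of size at least $\lambda/2$. Thus $\pi\lesssim(n/w)^{3/2}$, which gives (10).

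The gate is independent of $X^0$. Hence

$$\|\mathbb E\varepsilon_n(k)\|\le(1-\pi)\|\delta\|+\bar a,\qquad\mathbb E\|\varepsilon_n(k)\|^2\lesssim(1-\pi)\|\delta\|^2+\bar a^2+\pi s^2/n.$$

Combining these with (9) and (10),

$$\|\mathbb E\varepsilon_n(k)\|\lesssim\eta,\qquad\mathbb E\|\varepsilon_n(k)\|^2\lesssim\eta^2+\frac{s^2}w\Big(\frac nw\Big)^{1/2}.\tag{11}$$

The weights of $D_n$ sum to zero. So (7) gives $\|\delta\|\lesssim\omega_k:=\omega(k-3n,k+n)$. Also, $\sum_k\omega_k\lesssim nU$, $\ \bar a\lesssim1$, and the values of $\bar a$ sum over $k$ to at most $3\Delta$.

**Linear sum.** We have $\varepsilon_n(k)=0$ for $k\le0$ and $\bar g_k=0$ for $k>K$. Summation by parts gives

$$\sum_{k=1}^K\langle\bar g_k,(1-Q^n)\mathbb E\varepsilon_n(k)\rangle=\sum_{k=1}^K\langle\bar g_k-\bar g_{k+n},\mathbb E\varepsilon_n(k)\rangle.$$

By (7), (11) and the inequality $\min\{\omega_k,\lambda_n\}\le\omega_k^{1-\beta}\lambda_n^\beta$, its absolute value is

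$$\lesssim\sum_k\omega_k^\beta\min\{\omega_k,\lambda_n\}+\Delta\lesssim nU\lambda_n^\beta+\Delta.$$

Now $n\lambda_n^\beta=w(s/\sqrt w)^\beta(n/w)^{1-7\beta/8}$ is geometrically summable over the powers of two $n<w$. The total is $O(Uw(s/\sqrt w)^\beta+\Delta\log2w)$.

**Quadratic sum.** By (11) and $\min\{\omega_k,\lambda_n\}^2\le\omega_k\lambda_n$,

$$\sum_{k=1}^K\mathbb E\|\varepsilon_n(k)\|^2\lesssim Us\sqrt w\Big(\frac nw\Big)^{1/8}+\Delta+\frac{Ks^2}w\Big(\frac nw\Big)^{1/2}.$$

Apply the triangle inequality in the norm $(\sum_k\mathbb E\|\cdot\|^2)^{1/2}$, in which $1-Q^n$ has operator norm at most $2$. The last term of (8) then contributes

$$O\big(Us\sqrt w+\Delta\log^2(2w)+Ks^2/w\big).$$

Finally, $s\sqrt w\le w(s/\sqrt w)^\beta$, because $s/\sqrt w\le1$. ∎

### C.4 Completing part (b)

By Lemma 2.3(i), replacing $\mathcal P_t$ by $\mathcal P_{t_k}$ throughout each round $k$ costs $O(SU)$ in total. The leftover steps cost $O(S)$. Now apply Lemma 2.3(iii) and Lemma C.3, and recall that $s^2=1/S$. The regret on the interval is

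$$\lesssim\frac H{Sw}+U(Sw)^{1-\beta/2}+SU+S\log^2(2w)\,\mathbb E\Delta.$$

Our choice of $w$ gives $H^{2/(4-\beta)}\le Sw\le2H^{2/(4-\beta)}+S$. The first three terms are therefore $O(UH^{(2-\beta)/(4-\beta)}+SU)$.

Lemmas C.1 and C.2 give $\mathbb E\Delta\lesssim UH^{(2-\nu)/3}\log H$. Since $S\lesssim\log^2H$ and $\log(2w)\lesssim\log H$, inequality (6) follows. ∎

## Appendix D. Proof of Theorem 4.1

In problem (2), suppose that every label equals $s$ and that $\mathbb Ex_t=u$. Then $\theta_t^\star=u$ and

$$\mathcal E_t(\theta)=\tfrac12(\theta-u)^2+\Gamma s(u-\theta).$$

**(a)** Let $h=v^{1/3}/4$ and $n=\lceil1/(2h^2)\rceil$. Draw $s$ uniformly. Independently for each cell of length $n$, draw its mean $u$ uniformly from $\{0,h\}$. The path variation is at most $hT/n\le V$.

The algorithm's output is independent of $s$, so

$$\mathbb E\max\{\mathcal E_t(\theta_t),0\}\ge\tfrac\Gamma2\,\mathbb E|\theta_t-u|\ge\tfrac{\Gamma h}4\,\mathbb E_0\min\{1,Z\},$$

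where $Z$ is the likelihood ratio of the samples seen so far in the current cell. Cauchy–Schwarz and (3) give

$$1=(\mathbb E_0Z)^2\le\mathbb E_0\min\{1,Z\}\cdot\mathbb E_0\big[Z\max\{1,Z\}\big]\le(1+e)\,\mathbb E_0\min\{1,Z\}.$$

Each step thus contributes at least $\Gamma h/16$, which proves (a).

**(b)** Take $s=1$, and use Appendix B.1 with $\beta=0$ and $V=1$, so that $\gamma=\Gamma$. Start from mean zero, and permanently raise the mean by $h$ at the beginning of each active cell. The mean is nondecreasing, and both it and the path variation stay below $Jh\le\frac14$.

On each such stream, the non-overshooting property gives

$$\mathbb E\,\mathcal E_t(\theta_t)\ge\tfrac12\,\mathbb E(\theta_t-\theta_t^\star)^2\ge0.$$

Fix $t$ and condition on the earlier cell states, with the cap not yet reached. Let $u$ be the mean before the current cell, and put $\sigma_0^2=\mathbb E_0(\theta_t-u)^2$. If the current cell is inactive, the expected excess is at least $\sigma_0^2/2$. If it is active, (3) bounds the expected excess from below by

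$$\Gamma\big(h-\mathbb E_1(\theta_t-u)\big)\ge\Gamma(h-\sqrt e\,\sigma_0).$$

Inequality (4) now gives $\mathrm{Reg}(T)\ge\Gamma Th^2/64$. Since $h=T^{-1/4}/4$, this is $\Omega(\sqrt T)$. ∎
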